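\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_\mu}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}_\mu}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{Sharp moment exponents for first and second order conditions\\ in averaged control of smooth control-affine ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
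\maketitle

\begin{abstract}
We study necessary optimality conditions for the prior-averaged control problems that arise in Bayesian input design. The systems are smooth, autonomous and control-affine, with box-constrained controls and free endpoint. The prior is arbitrary and no convexity is assumed. When the dynamics are affine in the state, we show that Pontryagin's maximum principle, the Goh condition and the generalized Legendre--Clebsch condition hold on average as soon as the norm of the system matrices has a moment of order one, two and three respectively, the prior being weighted by a bound on the cost and its derivatives. For nonlinear dynamics the same holds with one more weight, which involves the second derivatives of the vector fields and the linearized flow along the optimal trajectory. Counterexamples with a Gaussian prior show that none of the exponents can be lowered. The first one also shows that a recent Gaussian maximum principle, stated under a convexity assumption, needs an additional hypothesis.
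\end{abstract}

\section{Introduction}

In Bayesian input design, an input has to be chosen before the parameter $\theta$ of the system is known. Averaging the cost over the prior $\mu$ turns this choice into an ensemble control problem, in which one control drives a whole family of systems. One then expects optimal inputs to satisfy Pontryagin's maximum principle (PMP) for the averaged Hamiltonian. The difficulty is that the usual priors have unbounded support. Unlikely parameters may give systems so sensitive to the input that they dominate the variation of the cost, while contributing little to the cost itself.

Most of the literature excludes this situation by asking for a Lipschitz constant that is uniform in $\theta$. This is the case for the maximum principles of \citet{BK} and \citet{S23}, and for the risk-averse conditions of \citet{SSu}. It is also the case for the second order analysis of \citet{AMS}, which concerns the Hessian of a cost with a Tikhonov term. Singular arcs of averaged problems have been described, starting from the PMP, by \citet{ALS}.

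The closest work is that of \citet{SS}. Their Theorem~4.5 states the PMP for a Gaussian prior and a quadratic state cost, with no uniform Lipschitz bound. Its main hypotheses are that all trajectories are bounded by some $a\in L^2(\mu)$ and that the averaged cost is convex in the control. The authors expect that convexity can be removed, and they leave second order conditions open. It turns out that convexity cannot just be deleted, because the statement can fail even when it holds (Proposition~\ref{P:cauchy}). The application to their linear model is not affected. The question is therefore which integrability condition should take the place of convexity.

In this paper, we give such a condition, with optimal exponents, for smooth autonomous control-affine ensembles with box-constrained controls and free endpoint. Let $c(\theta)\ge1$ be a Lipschitz constant of the vector fields. For dynamics that are affine in the state (bilinear systems, for instance) and a quadratic state cost, the condition is
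\[
\E\big[(1+a^2)\,c^k\big]<\infty .
\]
It yields the PMP for $k=1$, the Goh condition for $k=2$, and the generalized Legendre--Clebsch condition for $k=3$. Gr\"onwall's lemma would require an extra factor that is exponential in $c$. For general nonlinear dynamics, Theorem~\ref{T:main} gives the same conclusions under one more weight $\Lambda$, which equals $1$ in the state-affine case. Section~\ref{S:sharp} shows that neither the exponent of $c$ nor that of $\Lambda$ can be lowered. Unlike \citet{BK}, we do not treat nonsmooth data or endpoint constraints.

The main observation is that a bound on all trajectories controls their sensitivity to the input, by way of a Markov inequality for exponential polynomials. Such inequalities are classical \citep[see, e.g.,][]{E}, and they have been applied to the stability of linear switching systems by \citet{PJ} and \citet{P}. The control variations we use are of the usual kind in the theory of singular extremals \citep{G,K,AS}.

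\section{Averaged control problem}

\subsection{Setting}

Let $(\Theta,\mu)$ be a probability space, $T>0$, $U=[-1,1]^m$, and let $\U$ be the set of measurable maps $[0,T]\to U$. For $v\in U$ we set $v_0=1$ and $f_v^\theta=\sum_{i=0}^m v_if_i^\theta$. Given $\psi\in C^\infty(\R,\R^m)$, we consider
\begin{equation}\label{E:problem}
\begin{cases}
\dot x_u^\theta=f^\theta_{u(t)}(x_u^\theta),\qquad x_u^\theta(0)=x_0^\theta\in\R^n,\qquad u\in\U,\\[2pt]
J(u,\theta)=\displaystyle\int_0^T\big(\ell^\theta(x_u^\theta(t))-\langle\psi(t),u(t)\rangle\big)\diff t+g^\theta(x_u^\theta(T)),\\[8pt]
\J(u)=\E[J(u,\theta)]\longrightarrow\min .
\end{cases}
\end{equation}
The input design problem of \citet{SS} corresponds to
\begin{equation}\label{E:design}
\mu\text{ Gaussian},\qquad x_0^\theta=0,\qquad \ell^\theta(x)=\alpha|x|^2\ \ (\alpha>0),\qquad g^\theta=0 .
\end{equation}

\begin{assumption}\label{A:data}
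The maps $f_i^\theta,\ell^\theta,g^\theta$ are smooth on $\R^n$. They and $x_0^\theta$ are measurable in $\theta$. There is a measurable $a:\Theta\to(0,\infty)$ such that, for all $\theta\in\Theta$ and $u\in\U$, the trajectory $x_u^\theta$ exists on $[0,T]$ and satisfies $|x_u^\theta(t)|\le a(\theta)$.
\end{assumption}

We write $|\cdot|$ for Euclidean and operator norms. We fix measurable functions $b\ge1$, $c\ge1$, $\kappa\ge0$ of $\theta$ such that, on the ball $\B^\theta=\{|x|\le2a(\theta)\}$ and for $0\le i\le m$,
\begin{equation}\label{E:bounds}
|\ell^\theta|+a|D\ell^\theta|+a^2|D^2\ell^\theta|+|g^\theta|+a|Dg^\theta|\le b,\qquad
|Df_i^\theta|\le c,\qquad |D^2f_i^\theta|\le\kappa .
\end{equation}
In case \eqref{E:design}, $b$ can be taken to be a multiple of $1+a^2$. We call the ensemble \emph{state-affine} if every $f_i^\theta$ is affine in $x$, and we then take $\kappa=0$.

\subsection{Hamiltonians along a trajectory}

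Fix $u^*\in\U$ and write $x^\theta=x^\theta_{u^*}$. Let $\Phi^\theta(s,t)$ be the transition matrix of $\dot\xi=Df^\theta_{u^*}(x^\theta)\xi$. The Hamiltonian is
\[
H^\theta(t,x,p,v)=p\,f_v^\theta(x)+\langle\psi(t),v\rangle-\ell^\theta(x),
\]
with $p$ a row vector. The solution of $\dot p^\theta=-\partial_xH^\theta(t,x^\theta,p^\theta,u^*)$ with $p^\theta(T)=-Dg^\theta(x^\theta(T))$ is
\begin{equation}\label{E:p}
p^\theta(t)=-Dg^\theta(x^\theta(T))\,\Phi^\theta(T,t)-\int_t^TD\ell^\theta(x^\theta(s))\,\Phi^\theta(s,t)\diff s .
\end{equation}

To express second order conditions, we add time and cost to the state. On $\R^{n+2}\ni(x,\tau,z)$, let
\[
X_0^\theta=\big(f_0^\theta(x),1,\ell^\theta(x)\big),\qquad X_i^\theta=\big(f_i^\theta(x),0,-\psi_i(\tau)\big),\quad 1\le i\le m .
\]
Denote by $\hat x^\theta_u$ the trajectory of $\sum_iu_iX_i^\theta$ starting at $(x_0^\theta,0,0)$, and let $\hat p^\theta=(p^\theta,0,-1)$. With $[X,Y]=DY\,X-DX\,Y$, we set
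\[
H_i^\theta(t)=\hat p^\theta(t)X_i^\theta,\qquad
H_{ij}^\theta(t)=\hat p^\theta(t)[X_i^\theta,X_j^\theta],\qquad
H_{ilj}^\theta(t)=\hat p^\theta(t)[X_i^\theta,[X_l^\theta,X_j^\theta]],
\]
the fields being evaluated at $\hat x^\theta_{u^*}(t)$. Thus $H^\theta(t,x^\theta(t),p^\theta(t),v)=\sum_{i=0}^mv_iH_i^\theta(t)$. For $i,j\ge1$, omitting $\theta$ and letting vector fields act as derivations,
\begin{equation}\label{E:explicit}
H_i=pf_i+\psi_i,\qquad H_{ij}=p[f_i,f_j],\qquad H_{i0j}=p[f_i,[f_0,f_j]]+f_if_j\ell .
\end{equation}

\section{Ensemble optimality conditions}

\subsection{Statement}

Choose measurable functions $M\ge1$ and $\gamma\ge0$ of $\theta$ such that
\[
|\Phi^\theta(s,t)|\le M\e^{\gamma(s-t)},\qquad 0\le t\le s\le T .
\]
This is always possible, and it concerns only the trajectory driven by $u^*$. We set
\[
K=M^2\e^{\gamma T},\qquad \Lambda=1+a\kappa K .
\]
For a state-affine ensemble $\Lambda=1$, however large $\Phi^\theta$ may be. Our only other hypothesis is a moment condition of order $k\in\{1,2,3\}$.

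\begin{assumption}\label{A:moment}
We have $\E[b\,c^k\Lambda]<\infty$. If $k=3$, the function $c$ is chosen so that $c\ge a\kappa$.
\end{assumption}

\begin{theorem}\label{T:main}
Let $u^*$ be an $L^1$-local minimizer of $\J$ over $\U$, and let Assumptions~\ref{A:data} and~\ref{A:moment} hold for some $k\in\{1,2,3\}$. Then those of the functions $H_i^\theta,H_{ij}^\theta,H_{ilj}^\theta$ that have at most $k$ indices are bounded, uniformly in $t$, by a $\mu$-integrable function. Moreover, letting $I(t)=\{1\le i\le m: |u_i^*(t)|<1\}$, the following hold for almost every $t\in[0,T]$.
\begin{enumerate}[label=(\roman*)]
\item (Maximum principle.)
\[
\E\big[H^\theta(t,x^\theta(t),p^\theta(t),u^*(t))\big]=\max_{v\in U}\E\big[H^\theta(t,x^\theta(t),p^\theta(t),v)\big].
\]
\item (Goh condition.) If $k\ge2$, then $\E[H_{ij}^\theta(t)]=0$ for all $i,j\in I(t)$.
\item (Generalized Legendre--Clebsch condition.) If $k=3$, then for all $\zeta\in\R^m$,
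\[
\sum_{i,j\in I(t)}\zeta_i\zeta_j\sum_{l=0}^mu_l^*(t)\,\E[H_{ilj}^\theta(t)]\ge0 .
\]
\end{enumerate}
\end{theorem}

No regularity of $u^*$ and no arc structure is assumed. We first spell out what the theorem gives for Gaussian priors. We say that a function on $\R^d$ is \emph{moderate} if, for every $\eps>0$, it is bounded by a multiple of $\e^{\eps|\theta|^2}$.

\begin{corollary}\label{C:gauss}
Let $\mu$ be Gaussian on $\R^d$ with covariance $\Sigma$, and let Assumption~\ref{A:data} hold with $a,b,c,\kappa$ moderate. An $L^1$-local minimizer $u^*$ satisfies (i)--(iii) in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The ensemble is state-affine.
\item There are $\gamma_0,\gamma_1\ge0$ with $2\gamma_0T|\Sigma|<1$ such that, for all $\theta,\xi$ and almost all $t$,
\[
\big\langle\xi,Df^\theta_{u^*(t)}(x^\theta(t))\,\xi\big\rangle\le(\gamma_0|\theta|^2+\gamma_1)|\xi|^2 .
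\]
\end{enumerate}
\end{corollary}

\begin{proof}
Replace $c$ by $c+a\kappa$. In case (a), $\Lambda=1$. In case (b), take $M=1$ and $\gamma=\gamma_0|\theta|^2+\gamma_1$. Assumption~\ref{A:moment} with $k=3$ follows, since $\E[\e^{s|\theta|^2}]<\infty$ when $2s|\Sigma|<1$.
\end{proof}

Case (a) contains problem \eqref{E:design} for $\dot x=A^\theta x+B^\theta u$ with $A^\theta,B^\theta$ affine in $\theta$, since $a$ then grows at most exponentially in $|\theta|$. This is the class considered in \citet[Proposition~4.6]{SS}.

\begin{remark}
The covector itself need not be integrable. Take $\mu=\mathcal N(0,1)$, $\dot x=(\theta^4+u)x$, $x_0^\theta=\e^{-T\theta^4}$, $\ell=x^2$ and $g=0$. Case (a) applies with $a=\e^T$. However $p^\theta(t)=-2x^\theta(t)^{-1}\int_t^Tx^\theta(s)^2\diff s$ is of order $\theta^{-4}\e^{(T-t)\theta^4}$ for large $\theta$, for every $t<T$ and every control.
\end{remark}

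The proof of Theorem~\ref{T:main} rests on estimates for a single system. In the next two subsections $\theta$ is fixed and omitted, and we write $x^*$ for $x_{u^*}$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $n$, $m$, $T$ and $\psi$.

\subsection{From state bounds to sensitivity bounds}

We need only a qualitative Markov inequality, whose proof we include.

\begin{lemma}\label{L:markov}
Let $A,L\in\R^{n\times n}$, $\xi\in\R^n$, and $h>0$ with $h|A|\le1$. Then
\[
|L\xi|\le\frac Ch\max_{0\le s\le h}\Big|L\int_0^s\e^{rA}\xi\diff r\Big| .
\]
\end{lemma}

\begin{proof}
For a unit vector $\omega$, let $\varphi(s)=\omega^\top L\int_0^{hs}\e^{rA}\xi\diff r$. By the Cayley--Hamilton theorem for $hA$,
\[
\varphi^{(n+1)}+\beta_{n}\varphi^{(n)}+\dots+\beta_1\varphi'=0,
\]
with $\beta$ in a compact set that depends only on $n$. Consider all solutions of such equations whose initial data $(\varphi(0),\dots,\varphi^{(n)}(0))$ have norm one. The quantity $\max_{[0,1]}|\varphi|$ is a positive continuous function of $\beta$ and the initial data, so it has a positive minimum. By homogeneity, $h|\omega^\top L\xi|=|\varphi'(0)|\le C\max_{[0,1]}|\varphi|$.
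\end{proof}

Next we bound the speed. For a constant control $v\in U$, the mean of $f_v(x_v(t))$ over $[0,T]$ has norm at most $2a/T$. For $y\in\B$ we also have $|f_v(y)-f_v(x_v(t))|\le3(m+1)ca$. Hence
\begin{equation}\label{E:speed}
|f_v|\le C_0ca\ \text{ on }\B,\qquad C_0=2/T+3(m+1),
\end{equation}
and $f_i=f_{e_i}-f_0$ is bounded by $2C_0ca$ for $i\ge1$. Set $h=1/(3C_0c)$, so that $h\le1$ and $h|Df_v|\le1$ on $\B$. By \eqref{E:speed}, every measurable control $[0,T+3h]\to U$ produces a trajectory that exists and stays in $\B$ on this longer interval.

For $0\le\sigma\le T+3h$, let $\A(\sigma)\subset\B$ be the set of points attainable from $x_0$ in time at most $\sigma$. On $n\times n$ matrices we introduce the seminorm
\[
N_\sigma(L)=\sup_{y,y'\in\A(\sigma)}|L(y-y')|+\kappa a^2|L| ,
\]
which is nondecreasing in $\sigma$. The next lemma says that applying a vector field costs a factor $c$ and a time $h$.

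\begin{lemma}\label{L:step}
For $0\le\sigma\le T+2h$, $y\in\A(\sigma)$ and $0\le i\le m$,
\[
|Lf_i(y)|+N_\sigma\big(L\,Df_i(y)\big)\le Cc\,N_{\sigma+h}(L).
\]
\end{lemma}

\begin{proof}
Let $v\in U$ and $A=Df_v(y)$, and let $y_v$ be the integral curve of $f_v$ starting at $y$. For $0\le s\le h$ we have $y_v(s)\in\A(\sigma+h)$ and $\dot y_v=f_v(y)+A(y_v-y)+O(\kappa a^2)$. By variation of constants,
\[
\int_0^s\e^{rA}f_v(y)\diff r=y_v(s)-y+O(\kappa a^2).
\]
The image of the right-hand side under $L$ has norm at most $CN_{\sigma+h}(L)$. Lemma~\ref{L:markov} gives $|Lf_v(y)|\le Cc\,N_{\sigma+h}(L)$. Taking $v=0$ and $v=e_i$, we obtain the bound on $Lf_i$ at every point of $\A(\sigma)$.

For $y',y''\in\A(\sigma)$, Taylor's formula gives $Df_i(y)(y'-y'')=f_i(y')-f_i(y'')+O(\kappa a^2)$. We apply $L$ and use the bound just proved at $y'$ and $y''$. Since $|L\,Df_i(y)|\le c|L|$, the bound on the second term follows.
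\end{proof}

We will use the following identity several times. If $y(\cdot)$ solves $\dot y=f_{u^*}(y)$ and stays in $\B$ on $[t,s]$, then $\delta=y-x^*$ satisfies
\begin{equation}\label{E:duhamel}
\delta(s)=\Phi(s,t)\delta(t)+\int_t^s\Phi(s,r)\rho(r)\diff r,\qquad|\rho(r)|\le C_1\kappa|\delta(r)|^2,
\end{equation}
where $C_1=(m+1)/2$.

\begin{lemma}\label{L:start}
For $0\le t\le s\le T$ we have $N_{t+3h}(\Phi(s,t))\le Ca\Lambda$.
\end{lemma}

\begin{proof}
Let $y\in\A(t+3h)$. We steer $x_0$ to $y$ and then apply $u^*|_{[t,s]}$. The total duration is at most $T+3h$. Since the system is autonomous, the solution of $\dot y=f_{u^*}(y)$ that starts from $y$ at time $t$ stays in $\B$ on $[t,s]$. So $|\delta|\le3a$ in \eqref{E:duhamel}. As $|\Phi(s,r)|\le K$,
\[
|\Phi(s,t)(y-x^*(t))|\le3a+9C_1TK\kappa a^2\le Ca\Lambda .
\]
We conclude by the triangle inequality and $\kappa a^2|\Phi(s,t)|\le a\Lambda$.
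\end{proof}

\noindent\textit{Notation.} For a word $w=i_1\cdots i_k$ in the letters $0,\dots,m$, of length $|w|=k$, let $X_w=X_{i_1}\cdots X_{i_k}\id$. We denote by $F_w$ its $x$-component and by $\ell_w$ its $z$-component. Thus
\[
F_i=f_i,\qquad F_{ij}=Df_j\,f_i,\qquad F_{ijl}=Df_l\,Df_j\,f_i+D^2f_l(f_i,f_j).
\]
If $i_k=0$, then $\ell_w=f_{i_1}\cdots f_{i_{k-1}}\ell$. Otherwise $\ell_w$ is $0$ or $-\psi_{i_k}^{(k-1)}(\tau)$. From now on $k\le3$, and $c\ge a\kappa$ if $k=3$. By \eqref{E:bounds} and \eqref{E:speed}, for $x\in\B$ and $\tau\in[0,T]$,
\begin{equation}\label{E:crude}
|F_w|\le Cac^k,\qquad|\ell_w|\le Cbc^{k-1}.
\end{equation}
The key point is that the first of these bounds survives transport by $\Phi$, up to the factor $\Lambda$.

\begin{proposition}\label{P:words}
For $|w|=k$, $0\le t\le s\le T$ and $y\in\A(t)$,
\[
|\Phi(s,t)F_w(y)|\le Cac^k\Lambda .
\]
\end{proposition}

\begin{proof}
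Let $L=\Phi(s,t)$, and evaluate all fields at $y$. Three applications of Lemma~\ref{L:step}, followed by Lemma~\ref{L:start}, give
\[
|L\,Df_l\,Df_j\,f_i|\le Cc\,N_{t+h}(L\,Df_l\,Df_j)\le Cc^2N_{t+2h}(L\,Df_l)\le Cc^3N_{t+3h}(L)\le Cac^3\Lambda .
\]
In addition $|L\,D^2f_l(f_i,f_j)|\le CK\kappa c^2a^2\le Cac^2\Lambda$. This settles $k=3$. For $k=1$ and $k=2$ we apply Lemma~\ref{L:step} once and twice, respectively.
\end{proof}

\subsection{Cost of a short variation}

Let $[t,t']\subset[0,T]$ and $\Delta_k=\{t<s_1<\dots<s_k<t'\}$. The iterated integrals of a control on $[t,t']$ are
\[
S_w(u)=\int_{\Delta_k}u_{i_1}(s_1)\cdots u_{i_k}(s_k)\diff s,\qquad w=i_1\cdots i_k .
\]
We call $u\in\U$ a \emph{variation of order $k$ on $[t,t']$} if $u=u^*$ outside $[t,t']$ and $S_w(u)=S_w(u^*)$ whenever $1\le|w|<k$.

Iterating the integral form of the state equation $k$ times gives the Chen--Fliess formula with remainder \citep{F}:
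\begin{gather*}
\hat x_u(t')=\hat x_u(t)+\sum_{1\le|w|<k}S_w(u)X_w(\hat x_u(t))+R_k(u),\\
R_k(u)=\sum_{|w|=k}\int_{\Delta_k}u_{i_1}(s_1)\cdots u_{i_k}(s_k)\,X_w(\hat x_u(s_1))\diff s .
\end{gather*}
For a variation of order $k$, therefore,
\begin{equation}\label{E:fliess}
\hat x_u(t')-\hat x_{u^*}(t')=R_k(u)-R_k(u^*).
\end{equation}

\begin{proposition}\label{P:cost}
If $u$ is a variation of order $k$ on $[t,t+\eps]$, then
\[
|J(u)-J(u^*)|\le Cb\,c^k\Lambda\,\eps^k .
\]
\end{proposition}

\begin{proof}
Let $t'=t+\eps$, $\eta=\Lambda(c\eps)^k$, $\delta=x_u-x^*$ and $\delta_0=|\delta(t')|$. Let $\delta_z$ be the $z$-component of \eqref{E:fliess}. Then
\begin{equation}\label{E:split}
J(u)-J(u^*)=\delta_z+\int_{t'}^T\big(\ell(x_u)-\ell(x^*)\big)\diff s+g(x_u(T))-g(x^*(T)).
\end{equation}
The points $x_u(s_1)$ and $x^*(s_1)$ that occur in \eqref{E:fliess} belong to $\A(t')$. Hence \eqref{E:crude} and Proposition~\ref{P:words} give
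\[
|\delta_z|\le Cb\eta,\qquad\delta_0\le Ca(c\eps)^k,\qquad|\Phi(s,t')\delta(t')|\le Ca\eta\quad(t'\le s\le T).
\]
Since $\ell$ and $g$ are $(b/a)$-Lipschitz on $\B$, it remains to prove
\begin{equation}\label{E:delta}
\max_{[t',T]}|\delta|\le Ca\eta .
\end{equation}
This is clear if $\delta_0=0$. If $4C_1TK\kappa\delta_0\ge1$, then $1\le CK\kappa a(c\eps)^k\le C\eta$, and \eqref{E:delta} follows from $|\delta|\le2a$.

Assume now that $\delta_0>0$ and $4C_1TK\kappa\delta_0<1$. By \eqref{E:duhamel}, the function $\phi(s)=\e^{-\gamma(s-t')}|\delta(s)|$ satisfies
\[
\phi(s)\le M\delta_0+C_1\kappa M\e^{\gamma T}\int_{t'}^s\phi(r)^2\diff r .
\]
As long as $\phi\le2M\delta_0$, the right-hand side is at most $M\delta_0(1+4C_1TK\kappa\delta_0)<2M\delta_0$. By continuity, $\phi\le2M\delta_0$ on $[t',T]$. We use this bound for one of the two factors $|\delta(r)|$ in \eqref{E:duhamel}:
\[
|\Phi(s,r)\rho(r)|\le M\e^{\gamma(s-r)}\,C_1\kappa\,2M\delta_0\e^{\gamma(r-t')}\,|\delta(r)|\le2C_1K\kappa\delta_0|\delta(r)|\le\frac{|\delta(r)|}{2T}.
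\]
Then \eqref{E:duhamel} gives $\max_{[t',T]}|\delta|\le Ca\eta+\frac12\max_{[t',T]}|\delta|$, which proves \eqref{E:delta}.
\end{proof}

\subsection{Averaging over the prior}

We can now let $\theta$ vary again and prove the theorem.

\begin{proof}[Proof of Theorem~\ref{T:main}]
By \eqref{E:p}, \eqref{E:crude} and Proposition~\ref{P:words}, for $|w|\le k$,
\[
\big|\hat p^\theta(t)X_w^\theta(\hat x_{u^*}^\theta(t))\big|\le Cb\,c^{k}\Lambda .
\]
A bracket of length at most $k$ is a fixed linear combination of such $X_w^\theta$, so the first assertion holds. Since $c\ge1$, Assumption~\ref{A:moment} for one value of $k$ implies it for the smaller ones. It is thus enough to prove (i) for $k=1$, (ii) for $k=2$ and (iii) for $k=3$.

Fix a Lebesgue point $t<T$ of $u^*$ and let $\bar u=u^*(t)$. Then $\bar u^\eps(s):=u^*(t+\eps s)$ tends to $\bar u$ in $L^1(0,1)$. For a bounded measurable $v:[0,1]\to\R^m$, let
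\[
Z_k^\theta(v)=\sum_{|w|=k}\big(S_w(\bar u+v)-S_w(\bar u)\big)X_w^\theta(\hat x^\theta_{u^*}(t)).
\]
Here the iterated integrals are taken on $[0,1]$, and the zeroth component of $\bar u+v$ is $1$.

\smallskip
\emph{Passage to the limit.} Suppose that, along a sequence $\eps\to0$, we have variations $u^\eps$ of order $k$ on $[t,t+\eps]$ such that $v^\eps(s):=(u^\eps-u^*)(t+\eps s)$ tends to $v$ in $L^1(0,1)$. We claim that
\begin{equation}\label{E:limit}
\E\big[\hat p^\theta(t)Z_k^\theta(v)\big]\le0 .
\end{equation}
Fix $\theta$ and let $t'=t+\eps$. Rescaling time in \eqref{E:fliess} shows that $\eps^{-k}(\hat x_{u^\eps}^\theta-\hat x_{u^*}^\theta)(t')\to Z_k^\theta(v)$. By \eqref{E:duhamel} and \eqref{E:delta}, $\delta(s)=\Phi^\theta(s,t')\delta(t')+o(\eps^k)$ uniformly on $[t',T]$. Then \eqref{E:split} and \eqref{E:p} give
\[
\eps^{-k}\big(J(u^\eps,\theta)-J(u^*,\theta)\big)\longrightarrow-\hat p^\theta(t)Z_k^\theta(v).
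\]
By Proposition~\ref{P:cost}, the left-hand side is dominated by $Cb\,c^k\Lambda\in L^1(\mu)$. Its mean is nonnegative for small $\eps$, because $u^\eps\to u^*$ in $L^1$. Dominated convergence yields \eqref{E:limit}.

\smallskip
\emph{Proof of (i).} Take $u^\eps$ equal to a constant $v\in U$ on $[t,t+\eps]$. Then \eqref{E:limit} reads $\sum_{i\ge1}(v_i-\bar u_i)\E[H_i^\theta(t)]\le0$, which is (i).

\smallskip
For the other two points we may assume $I(t)\neq\emptyset$. Let
\[
\varrho=\tfrac12\min_{i\in I(t)}(1-|\bar u_i|),\qquad E_\eps=\{s\in[0,1]:|\bar u^\eps(s)-\bar u|\le\varrho\}.
\]
The measure $|E_\eps|$ tends to $1$. A perturbation $v^\eps$ keeps the control in $U$ if it is supported in $E_\eps$, involves only components in $I(t)$, and has all components bounded by $\varrho$.

\smallskip
\emph{Proof of (ii).} Let $i\ne j$ in $I(t)$ and $\varsigma=\pm1$. Set
\[
v(s)=\frac\varrho2\big(\cos(2\pi s)e_i+\varsigma\sin(2\pi s)e_j\big),\qquad
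v^\eps=\mathbf 1_{E_\eps}\Big(v-\frac1{|E_\eps|}\int_{E_\eps}v\Big).
\]
The perturbations $\pm v^\eps$ have zero integral, so they define variations of order $2$, and they tend to $\pm v$. The terms of $Z_2^\theta$ that are linear in $v$ cancel in the sum over the two signs. With $V(s)=\int_0^sv$, we have $V(1)=0$, so
\[
Z_2^\theta(v)+Z_2^\theta(-v)=2\sum_{r,l\in\{i,j\}}\Big(\int_0^1V_rv_l\Big)X^\theta_{rl}=\frac{\varsigma\varrho^2}{8\pi}\,[X_i^\theta,X_j^\theta].
\]
By \eqref{E:limit}, $\varsigma\,\E[H_{ij}^\theta(t)]\le0$ for both values of $\varsigma$.

\smallskip
\emph{Proof of (iii).} We may assume that $\zeta$ is supported in $I(t)$ and that $|\zeta|\le\varrho$. We put $\zeta_0=0$. Choose a polynomial $q_\eps$ of degree at most $m+2$, with $\max_{[0,1]}|q_\eps|=1$, such that $Q_\eps(s)=\int_0^s\mathbf 1_{E_\eps}q_\eps$ satisfies
\[
Q_\eps(1)=0,\qquad\int_0^1Q_\eps\,\bar u_l^\eps=0\quad(0\le l\le m).
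\]
This is possible because these are $m+2$ linear conditions on a space of dimension $m+3$. Let $v^\eps=\mathbf 1_{E_\eps}q_\eps\zeta$. Adding $\pm v^\eps$ to $\bar u^\eps$ does not change the integrals of length one. After an integration by parts, the change in $S_{rl}$ is
\[
\pm\int_0^1Q_\eps\,(\zeta_r\bar u_l^\eps-\zeta_l\bar u_r^\eps)=0 .
\]
Both signs thus define variations of order $3$. Along a sequence, $q_\eps$ converges to a polynomial $q\neq0$. Then $v^\eps\to q\zeta$ in $L^1$, and $Q(s)=\int_0^sq$ vanishes at $1$. On the simplex $0<s_1<s_2<s_3<1$,
\[
\int q(s_1)q(s_2)\diff s=\int q(s_2)q(s_3)\diff s=\tfrac12\|Q\|_{L^2}^2,\qquad\int q(s_1)q(s_3)\diff s=-\|Q\|_{L^2}^2 .
\]
Let $X=\sum_{l=0}^m\bar u_lX_l^\theta$ and $Y=\sum_i\zeta_iX_i^\theta$. Only the terms that are quadratic in $q$ remain in the sum over the two signs:
\[
Z_3^\theta(q\zeta)+Z_3^\theta(-q\zeta)=\|Q\|_{L^2}^2\,(YYX-2YXY+XYY)\,\id=-\|Q\|_{L^2}^2\,[Y,[X,Y]] .
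\]
By \eqref{E:limit}, $\E\big[\hat p^\theta(t)[Y,[X,Y]]\big]\ge0$, which is (iii).
\end{proof}

\begin{remark}
By \eqref{E:crude} and Gr\"onwall's lemma, Proposition~\ref{P:words} and estimate \eqref{E:delta} also hold with $\e^{(m+1)cT}$ in place of $\Lambda$. Theorem~\ref{T:main} therefore remains true with $\min\{\Lambda,\e^{(m+1)cT}\}$ in Assumption~\ref{A:moment}.
\end{remark}

\subsection{Discussion of singular arcs}

The bounds in Theorem~\ref{T:main} allow us to differentiate the averaged switching function. We state the outcome for a single input.

\begin{corollary}
Let $m=1$ and let the hypotheses of Theorem~\ref{T:main} hold with $k=3$. Almost everywhere on $\{t:|u^*(t)|<1\}$,
\[
\E[H_1^\theta]=\E[H_{01}^\theta]=0,\qquad\E[H_{001}^\theta]+u^*\,\E[H_{101}^\theta]=0,\qquad\E[H_{101}^\theta]\ge0 .
\]
\end{corollary}

\begin{proof}
For each $\theta$, the adjoint equation gives $\dot H_1^\theta=H_{01}^\theta$ and $\dot H_{01}^\theta=H_{001}^\theta+u^*H_{101}^\theta$. By the integrable bounds and Fubini's theorem, $\E[H_1^\theta]$ and $\E[H_{01}^\theta]$ are Lipschitz and satisfy the averaged equations. By (i), $\E[H_1^\theta]=0$ almost everywhere on $\{|u^*|<1\}$. The other equalities follow because the derivative of a Lipschitz function vanishes almost everywhere on its zero set. The inequality is (iii), since $H^\theta_{111}=0$.
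\end{proof}

For problem \eqref{E:design} with $\dot x=A^\theta x+B^\theta u$ and any $m$, the matrix in (iii) is the block of $2\alpha\,\E[(B^\theta)^\top B^\theta]$ indexed by $I(t)$. The averaged Gram matrix in the singular feedback of \citet{SS} is therefore the Legendre--Clebsch matrix of the ensemble, up to the factor $2\alpha$. It is automatically positive semidefinite. For nonlinear or bilinear systems, the bracket term in \eqref{E:explicit} makes (iii) an actual restriction.

\section{Sharpness of the exponents}\label{S:sharp}

In this section $\mu=\mathcal N(0,1)$, and $G$ is its distribution function. All data are smooth in $(\theta,x)$, $g=0$, and $a$ and $b$ are constant. In each example the function of $\theta$ that is averaged in the failing condition is integrable. The condition thus makes sense and is false.

\subsection{State-affine ensembles}

\begin{proposition}\label{P:cauchy}
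There is a state-affine problem of the form \eqref{E:design}, with $\J$ convex and $\E[c^q]<\infty$ for all $q<1$, whose unique minimizer violates (i) at almost every time. It satisfies all the hypotheses of \citet[Theorem~4.5]{SS}, but not the conclusion.
\end{proposition}

\begin{proof}
The variable $\nu(\theta)=\tan\big(\pi(G(\theta)-\frac12)\big)$ has the standard Cauchy law, so $\E[\cos(\nu y)]=\e^{-|y|}$. For $x=(x_1,x_2)\in\mathbb C\times\R\simeq\R^3$ and $m=1$, consider
\[
\dot x_1=\mathrm i\,\nu(\theta)\,u\,(1+x_1),\qquad\dot x_2=u,\qquad x(0)=0,\qquad\psi(t)=\alpha(T-t).
\]
We can take $c=1+|\nu|$. With $y(t)=\int_0^tu$, the trajectory is $(\e^{\mathrm i\nu y}-1,y)$, and
\[
\J(u)=\alpha\int_0^T\big(\varphi(y(t))-y(t)\big)\diff t,\qquad\varphi(y)=2(1-\e^{-|y|})+y^2 .
\]
We have $\varphi''>0$ away from $0$ and $\varphi'(0^\pm)=\pm2$. So $\varphi$ is convex and $\varphi(y)\ge2|y|$. Hence $\J$ is convex, and $u^*=0$ is its unique minimizer. Along it $x^\theta=0$ and $p^\theta=0$, so the Hamiltonian is $\psi(t)v$. For $t<T$ this is not maximal at $v=0$.

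The vector fields are smooth and have linear growth in $x$. Moreover $|x_u^\theta|\le2+T$, the derivative $|\partial_\theta x_u^\theta|\le T|\nu'(\theta)|$ is locally bounded, and the averaged state cost is convex. These are Assumptions 4.1, 4.3 and 4.4 of \citet{SS}. Their statement allows a cost multiplier $p_0\le0$ with $(p,p_0)\ne0$. Here the adjoint equation gives $p^\theta=0$ for any $p_0$, so $p_0<0$ and we are back to the case above.
\end{proof}

The gap in the proof of \citet{SS} is the passage to the limit in the averaged Hamiltonians of the atomic approximations of $\mu$. Their hypotheses do not provide the uniform integrability that this step uses.

\begin{proposition}
For $k=2$ and $k=3$ there is a state-affine problem \eqref{E:problem} with $\E[c^q]<\infty$ for all $q<k$, and a global minimizer that violates, at almost every time, (ii) if $k=2$ and (iii) if $k=3$.
\end{proposition}

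\begin{proof}
Let $\Omega_iy=e_i\times y$ on $\R^3$, and let $m=2$. For $\lambda>0$, consider the block
\[
\dot y=\lambda(\Omega_3+u_1\Omega_1+u_2\Omega_2)y,\qquad\dot{\tilde y}=\lambda\Omega_3\tilde y,\qquad y(0)=e_1,\quad\tilde y(0)=e_2,
\]
with running cost $\langle y,\tilde y\rangle$ and $\psi=0$. Both vectors have norm one, so the cost of any control is at most $T$ in absolute value. For $u=0$ we have $\tilde y=\Omega_3y$, and the $y$-component of \eqref{E:p} is $-(T-t)\tilde y(t)^\top$. Since $[f_1,f_2]=(-\lambda^2\Omega_3y,0)$ and $[f_1,[f_0,f_1]]=(\lambda^3\Omega_3y,0)$, formula \eqref{E:explicit} gives
\begin{equation}\label{E:block}
H_{12}=\lambda^2(T-t),\qquad H_{101}=-\lambda^3(T-t)+\lambda^2\langle\Omega_1^2y,\tilde y\rangle .
\end{equation}

Now let $\lambda=(1-G(\theta))^{-1/k}$, which has density $k\lambda^{-k-1}$ on $(1,\infty)$. Let $\beta$ be smooth, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. The ensemble consists of two blocks, with parameters $\lambda$ and $\lambda/2$, driven by the same control. Their costs are added with weights $\beta(\lambda)$ and $-2^k\beta(\lambda/2)$. We can take $c=\lambda$. The cost, $H_{12}^\theta$ and $H_{101}^\theta$ are obtained from those of one block by applying the operator
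\[
(\mathcal D\varphi)(\lambda)=\beta(\lambda)\varphi(\lambda)-2^k\beta(\lambda/2)\varphi(\lambda/2).
\]
If $\varphi(\lambda)/\lambda^{k-1}$ is bounded on $[1,\infty)$, both terms are integrable, and the substitution $\lambda\mapsto2\lambda$ in the second one gives $\E[\mathcal D\varphi]=0$. If $\varphi(\lambda)=\lambda^k$, then $\mathcal D\varphi$ has compact support and
\[
\E[\mathcal D\varphi]=k\int_1^\infty\frac{\beta(\lambda)-\beta(\lambda/2)}{\lambda}\diff\lambda=k\log2 .
\]
The first fact shows that $\J\equiv0$, so $u^*=0$ is a global minimizer. By \eqref{E:block}, for $t<T$ we get $\E[H_{12}^\theta]=2(T-t)\log2\neq0$ if $k=2$, and $\E[H_{101}^\theta]=-3(T-t)\log2<0$ if $k=3$.
\end{proof}

\subsection{Nonlinear ensembles}

Outside the state-affine class, polynomial moments of $c$ no longer suffice.

\begin{proposition}\label{P:nonlinear}
For every $T>1/2$ there is a problem of the form \eqref{E:design} with a global minimizer that violates (i) on an interval. In this problem $c$ and $\kappa$ are bounded by a multiple of $1+\theta^2$, and the one-sided Lipschitz bound of Corollary~\ref{C:gauss}(b) holds with $\gamma_0=1$ and $\gamma_1=0$.
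\end{proposition}

\begin{proof}
Pick $t_1\in(0,1)$ such that $T_1:=T-3t_1>1/2$. Let $\chi_1,\chi_2:\R\to[0,1]$ be smooth, with $\chi_1>0$ exactly on $(0,t_1)$, $\chi_2=0$ on $(-\infty,t_1]$, and $\chi_2=1$ on $[2t_1,\infty)$. Consider
\[
\dot x_1=1,\qquad\dot x_2=\chi_1(x_1)\,u+\theta^2\chi_2(x_1)\sin x_2,\qquad x(0)=0 .
\]
Then $x_1(t)=t$, and $x_2(t_1)=y:=\int_0^T\chi_1u$ lies in $[-1,1]$. For $t\ge t_1$ we have $|x_2(t)|<\pi$ and
\[
\tan\frac{x_2(t)}2=\exp\Big(\theta^2\int_{t_1}^t\chi_2\Big)\tan\frac y2 .
\]
In particular $|x_2|\ge\pi/2$ on $[T-t_1,T]$ whenever $|y|\e^{T_1\theta^2}\ge2$. Since $T_1>1/2$, the Gaussian tail gives $\inf_{s\ge2}s\,\mu(\e^{T_1\theta^2}\ge s)>0$. Hence there is $c_0>0$ such that $\E\big[\int_0^Tx_2^2\diff t\big]\ge c_0|y|$ for every $u\in\U$.

Take $\psi=\alpha c_0\chi_1$. Then $\J(u)-\J(0)\ge\alpha c_0(|y|-y)\ge0$, so $u^*=0$ is a global minimizer. Along it $x_2=0$, the linearized system has matrix $\mathrm{diag}(0,\theta^2\chi_2(t))$, and $p^\theta(t)=(-\alpha(T^2-t^2),0)$. Therefore $H_1^\theta=\psi>0$ on $(0,t_1)$, and (i) fails there.
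\end{proof}

In this example $2\gamma_0T|\Sigma|=2T$. The threshold $1$ in Corollary~\ref{C:gauss}(b) thus cannot be replaced by a larger number. Moreover, with $M=1$ and $\gamma=\theta^2$, the weight $\Lambda$ is bounded by a multiple of $(1+\theta^2)\e^{T\theta^2}$. Given $0<q<1$, choose $1/2<T<1/(2q)$. Then $\E[b\,c^r\Lambda^q]<\infty$ for every $r$, and yet (i) fails. So the exponent of $\Lambda$ in Theorem~\ref{T:main} cannot be lowered either.

\section{Conclusion}

For smooth autonomous control-affine ensembles with box-constrained controls and free endpoint, the moment condition $\E[b\,c^k\Lambda]<\infty$ of Assumption~\ref{A:moment} gives the maximum principle, the Goh condition and the generalized Legendre--Clebsch condition for $k=1,2,3$. Convexity plays no role, and the exponents are optimal even for Gaussian priors. The proof uses autonomy to insert short arcs into a trajectory, and the finite dimension of the state in the Markov inequality. Time-dependent dynamics, infinite-dimensional states and endpoint constraints are not covered, and we have not decided the case $2\gamma_0T|\Sigma|=1$ of Corollary~\ref{C:gauss}.

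\end{document}
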